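# A Short Proof of the Approximation Bound for Base Class Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. select base classes for few-shot learning by maximizing a non-monotone submodular function over sets of exactly $m$ classes. Their main theorem bounds the value reached by Random Greedy and by Continuous Double Greedy, and its proof modifies the general analyses of Buchbinder et al. In this paper we give a short, self-contained proof. Adding a suitable multiple of the set size to the objective changes neither algorithm, and it ensures that adding $m$ classes never lowers the value. Each algorithm then satisfies a simple gap recurrence. We also show that one printed constant is too large for some parameters, and we prove the bound with the largest valid constant in its place.

## 1. Introduction

A few-shot classifier is trained on base classes and then adapted to novel classes. Zhou, Cui, Jia, Yang and Tian [11] ask which $m$ of $r$ candidate classes should form the base. Their objective rewards each novel class for its $K$ most similar selected classes and, to encourage diversity, subtracts $\lambda$ times the average similarity. Their main result, Theorem 4, treats $\lambda>0$. It gives one lower bound for Random Greedy and one for Continuous Double Greedy.

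Two features make this case difficult. First, the objective is non-monotone and can be negative. Second, the bounds contain an additive term in the average similarity $Q$, which general approximation ratios do not supply. The only proof we know, that of [11], reopens the analyses in [2] (cited there as Lemmas 4.7 and 4.8 and Theorem 3.2), carries extra terms through them, and lets $K/m\to0$.

Here we remove the first difficulty by shifting the objective. For Random Greedy, we then compare the current set with one set of size $2m$, and the resulting product telescopes. For Continuous Double Greedy, we show that each step earns three quarters of the usual continuous greedy gain. We need no sampling lemma, no tracking of the upper iterate's value or of a hybrid optimum, and no limit. The algorithms are those of [11], and the ratios we obtain are at least as large.

The theorem cannot be proved exactly as printed. Its first bound is false for every algorithm once $m/r$ exceeds a threshold between $0.459$ and $0.532$, depending on $\lambda$. We prove it with a corrected constant, which is stronger than the printed one below the threshold. We prove the second bound as printed, with its unspecified error $\epsilon$ made explicit. Section 4.3.3 gives the exact scope.

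## 2. Related Work

**Class Selection.** Submodular selection of source classes for transfer learning appears in [7]. The objective studied here is from [11], as is the idea of obtaining the $Q$ term from the first $K$ selections.

**Submodular Maximization.** Both algorithms are due to Buchbinder, Feldman, Naor and Schwartz [2], who treat arbitrary non-negative submodular functions. Their analysis is reused for integer lattices in [6], and [8] adapts the analysis of Random Greedy to partially monotone functions. A second line of work [10, 5] designs algorithms for the sum of a monotone submodular function and a linear one, accounting for the two parts separately.

We use that separation, the gap recurrence of Nemhauser, Wolsey and Fisher [9], and its fractional form [4]. Shifting an objective when the cardinality is fixed is folklore. Our padding to size $2m$ resembles the dummy elements of [2], and our scalar inequality is of the kind used for double greedy in [3]. What we add is the choice of shift and the two step inequalities (5) and (7).

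## 3. Preliminary Study

### 3.1. The Objective and the Stated Bound

Let $B$ be the set of $r$ candidates, $N$ the set of novel classes, and $f(n,u)\ge0$ the similarity of $n\in N$ and $u\in B$. As in Theorem 4 of [11], no class is selected in advance. Let $1\le K\le m<r$ and $0<\lambda<1$. Put

$$w_u=\frac1{|N|}\sum_{n\in N}f(n,u),\qquad w(S)=\sum_{u\in S}w_u,\qquad Q=\frac{w(B)}r .$$

Let $g(S)$ be the average over $n$ of the mean of the $K$ largest values $f(n,u)$, $u\in S$, padded with zeros if $|S|<K$. Non-negativity and zero padding are implicit in the proofs of [11]. The problem is

$$\max_{|U|=m}h(U),\qquad h(S)=g(S)-\frac\lambda m\,w(S).\tag{1}$$

Fix an optimal set $O$, and write

$$\alpha=\frac mr,\qquad \rho=\frac{1-\alpha/e}{e},\qquad \beta=\Big(1+\frac1{2\sqrt{\alpha(1-\alpha)}}\Big)^{-1}\le\frac12 .$$

For $\lambda<1/(e-1)$, Theorem 4 of [11] asserts that Random Greedy reaches $L_1$ in expectation, that Continuous Double Greedy reaches $L_2$, and hence that their combination reaches $\max(L_1,L_2)$. Here

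$$
\begin{aligned}
L_1&=\rho\,h(O)+C_1Q, & C_1&=\tfrac1e+(1-\tfrac1e)(\alpha-\lambda),\\
L_2&=\beta\,h(O)+C_2Q, & C_2&=(1-\beta)(1-\lambda)-\epsilon .
\end{aligned}
$$

The proof in [11] assumes $K\ll m$, and it leaves $\epsilon$ unspecified. Appendix 2.1 of [11] restricts attention to $2m\le r$ by passing to complements. Random Greedy itself runs out of candidates when $2m>r+1$.

### 3.2. The Range in Which the Bound Can Hold

Define

$$R(c)=c\,h(O)+(1-c)(1-\lambda)Q,$$

$$\Delta=(1-\rho)(1-\lambda)-C_1=1-\frac2e-\alpha\Big(1-\frac1e-\frac{1-\lambda}{e^2}\Big).$$

Then

$$L_1=R(\rho)-\Delta Q,\qquad L_2=R(\beta)-\epsilon Q.\tag{2}$$

**The condition $\Delta\ge0$ is necessary.** Take $f\equiv1$. Every $m$-set has value $1-\lambda$, whereas $L_1=1-\lambda-\Delta$. So no algorithm reaches $L_1$ when $\Delta<0$, that is, when

$$\alpha>\frac{e(e-2)}{e^2-e-1+\lambda}.$$

For example, $\alpha=\lambda=\frac12$ gives $h(O)=0.5$ and $L_1>0.517$. The same instance shows that the coefficient of $Q$ can never exceed $C_1+\Delta$.

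**Some restriction on $K/m$ is necessary.** Take one novel class and $K=m=r/2$, and let half the candidates have similarity $1$ and half have similarity $0$. Random Greedy picks each good candidate with probability $1-(1-1/m)^m$. As $m\to\infty$ and $\lambda\to0$, its expected value tends to $1-1/e<0.633$. Meanwhile $L_1$ tends to a number above $0.642$, although $\Delta>0$.

## 4. Algorithm

### 4.1. A Brief Review of Submodularity

For a set function $\phi$, write $\phi(u|S)=\phi(S+u)-\phi(S)$. The function is submodular if $\phi(u|S)$ is non-increasing in $S\subseteq B-u$. In that case, for $A\subseteq C$,

$$\phi(C)\le\phi(A)+\sum_{u\in C\setminus A}\phi(u|A).\tag{3}$$

Let the random set $S_x$ contain each $u$ independently with probability $x_u$. The multilinear extension of $\phi$ is $\Phi(x)=\mathbb E\,\phi(S_x)$. Its derivative $\partial_u\Phi(x)=\mathbb E\,\phi(u|S_x-u)$ does not depend on $x_u$ and, by submodularity, is non-increasing in $x$.

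It follows that $\Phi$ is convex along each direction $e_u-e_{u'}$. Two fractional coordinates can therefore be moved, keeping their sum, until one is integral, without decreasing $\Phi$. Repeating this is pipage rounding [1, 4]. It turns any $x\in[0,1]^B$ with $\sum_ux_u=m$ into an $m$-set $U$ with $\phi(U)\ge\Phi(x)$.

### 4.2. Formulation

Let $H$ be a set of $m$ classes of largest weight $w_u$, and let $W=w(H)/m$. Our shifted objective is

$$\psi(S)=h(S)+\frac{\lambda W}m\big(|S|-m\big)=g(S)-\lambda W+\frac\lambda m\sum_{u\in S}(W-w_u).\tag{4}$$

We denote the multilinear extensions of $h,g,\psi$ by $F,G,\Psi$.

**Lemma 1.**

(a) *The function $g$ is monotone and submodular. For $u\notin S$ we have $(w_u-g(S))/K\le g(u|S)\le w_u/K$, with equality on the right if $|S|<K$.*

(b) *We have $h(O)\ge(1-\lambda)W\ge(1-\lambda)Q$. In particular, $R(c)$ is non-decreasing in $c$.*

(c) *The functions $h$ and $\psi$ are submodular and agree on $m$-sets. Adding $m$ new classes to a set never decreases $\psi$.*

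### 4.3. Optimization

#### 4.3.1. Case 1: Random Greedy

> **Random Greedy** (Algorithm 3 of [11]). Start with $U_0=\emptyset$. For $i=1,\dots,m$:
> 1. Let $M_i$ consist of $m$ classes $u\notin U_{i-1}$ with the largest values of $h(u|U_{i-1})$.
> 2. Draw $u_i$ uniformly from $M_i$, and set $U_i=U_{i-1}+u_i$.
>
> Return $U=U_m$.

**Theorem 1.** *If $2m\le r$ and $K-1\le(1-\lambda)m$, then Random Greedy satisfies*

$$\mathbb E\,h(U)\ge R\Big(\frac{m-K}{2m-K}\Big).$$

#### 4.3.2. Case 2: Continuous Double Greedy

> **Continuous Double Greedy** (Algorithm 4 of [11]). Start with $x=\mathbf 0$ and $y=\mathbf 1$. Repeat $T$ times:
> 1. Put $a_u=\partial_uF(x)$ and $b_u=-\partial_uF(y)$.
> 2. For a threshold $l$, put $a'_u=(a_u-l)^+$, $b'_u=(b_u+l)^+$ and $v_u=a'_u/(a'_u+b'_u)$. Choose $l$ so that $\sum_uv_u=m$.
> 3. Set $x\leftarrow x+v/T$ and $y\leftarrow y-(\mathbf 1-v)/T$.
>
> Return the pipage rounding $U$ of $x$.

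The listing in [11] has sign slips in $b_u$ and in the update of $y$. We use the signs of the original algorithm [2, 6]. If $a'_u=b'_u=0$, any $v_u\in[0,1]$ is allowed. With this convention $\sum_uv_u$ takes every value from $r$ down to $0$ as $l$ grows, so a threshold exists.

**Theorem 2.** *Let $T\ge\max(m,110)$ and*

$$\epsilon=\frac12e^{-m/(20K)}+\frac{m^2}{2KT}.$$

*For every $c\le\frac12$ with $\epsilon\le(1-c)(1-\lambda)$, Continuous Double Greedy satisfies $h(U)\ge R(c)-\epsilon Q$.*

#### 4.3.3. The Combination

**Corollary 1** (Theorem 4 of [11], corrected). *Let $0<\lambda<1/(e-1)$, and take $T$ and $\epsilon$ as in Theorem 2. Then $C_1>0$ and $C_2+\epsilon\ge\frac12(1-\lambda)$. Moreover:*

(i) *If $2m\le r$ and $K\le0.4m$, Random Greedy satisfies $\mathbb E\,h(U)\ge\rho\,h(O)+(C_1+\Delta)Q$. This is at least $L_1$ whenever $\Delta\ge0$.*

(ii) *For every $m<r$, if $C_2\ge0$, Continuous Double Greedy satisfies $h(U)\ge L_2$.*

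(iii) *For every $m<r$, if $\epsilon\le\Delta$, Continuous Double Greedy also satisfies $h(U)\ge L_1$.*

The combination returns the better of the two outputs, and it runs only Continuous Double Greedy when $2m>r$. In the regime of [11], $K/m$ is small and $T$ is large, so $\epsilon$ is small and $C_2>0$. The combination then reaches $\max(L_1,L_2)$ whenever $\Delta>0$, while no algorithm can guarantee this when $\Delta<0$. On the boundary $\Delta=0$ we obtain the bound exactly for $2m\le r$, and up to $\epsilon Q$ otherwise. We do not analyze Random Greedy on the complemented objective, since (iii) covers $2m>r$ without it.

Table 1 summarizes the two guarantees.

**Table 1.** Applicability of the two algorithms for $\lambda<1/(e-1)$.

| Algorithm | Applicability | Guarantee | Ratio in [11] |
|---|---|---|---|
| Random Greedy | $2m\le r$, $K\le0.4m$ | $R(3/8)$ | $\rho<1/e$ |
| Continuous Double Greedy | $\epsilon\le(1-\lambda)/2$ | $R(1/2)-\epsilon Q$ | $\beta\le1/2$ |

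## 5. Conclusions

The diversity penalty of [11] is linear and the number of selected classes is fixed. A shift therefore recovers enough monotonicity to analyze both algorithms by gap recurrences. This gives a short, non-asymptotic proof of the approximation bound and identifies the correct constant in its first term.

## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8(3), 2004.

[2] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 1433–1452, 2014.

[3] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.* 44(5), 2015.

[4] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6), 2011.

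[5] M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica* 83, 2021.

[6] A. Khodabakhsh and E. Nikolova. Maximizing non-monotone DR-submodular functions with cardinality constraints. arXiv:1611.09474, 2016.

[7] V. Manjunatha, S. Ramalingam, T. Marks and L. Davis. Class subset selection for transfer learning using submodularity. arXiv:1804.00060, 2018.

[8] L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. arXiv:2202.03051, 2022.

[9] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.

[10] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.* 42(4), 2017.

[11] L. Zhou, P. Cui, X. Jia, S. Yang and Q. Tian. Learning to select base classes for few-shot classification. *CVPR*, 2020. arXiv:2004.00315.

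## Appendix: Proofs of the Main Results

### A.1. Proof for Lemma 1

Let $s_n(S)$ be the $K$-th largest of the values $f(n,u)$, $u\in S$, or $0$ if $|S|<K$. A new class either displaces this value or has no effect on $n$. Hence, for $u\notin S$,

$$g(u|S)=\frac1{K|N|}\sum_{n\in N}\big(f(n,u)-s_n(S)\big)^+.$$

Each $s_n(S)$ is non-negative and non-decreasing in $S$, and its average over $n$ is at most $g(S)$. This proves (a).

The mean of the $K$ largest of $m$ numbers is at least the mean of all of them. So $g(H)\ge W$ and $h(O)\ge h(H)\ge(1-\lambda)W$. Since $W\ge Q$, we have (b).

Part (c) follows from (a) and (4), because $\sum_{u\in X}(W-w_u)\ge0$ for every $m$-set $X$. ∎

### A.2. Proof for Theorem 1

**The gap recurrence.** Fix $i<m$ and condition on $U_i$. The marginals of $\psi$ and $h$ differ by a constant. Thus the expected gain $\mu$ of $\psi$ in the next step is the average of the $m$ largest values $\psi(u|U_i)$, $u\notin U_i$. Any $m$ or more of these values have average at most $\mu$.

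Choose $C\subseteq B$ with $C\supseteq O\cup U_i$ and $|C|=2m$. Then $|C\setminus O|=m$ and $|C\setminus U_i|=2m-i\ge m$. By Lemma 1(c) and (3),

$$h(O)=\psi(O)\le\psi(C)\le\psi(U_i)+(2m-i)\mu.\tag{5}$$

So the step multiplies the expected gap $h(O)-\mathbb E\,\psi(U_i)$ by at most $\frac{2m-i-1}{2m-i}$. Over $i=K,\dots,m-1$ these factors telescope:

$$h(O)-\mathbb E\,h(U)\le\frac m{2m-K}\big(h(O)-\mathbb E\,\psi(U_K)\big).\tag{6}$$

It remains to show that $\mathbb E\,\psi(U_K)\ge(1-\lambda)Q$.

**The first $K$ steps.** Each $u_i$ is uniform in an $m$-set, so $\mathbb E\,w(U_i)\le iW$ for all $i$. For $i<K$, Lemma 1(a) gives $h(u|U_i)=(\frac1K-\frac\lambda m)w_u$, so the algorithm ranks classes by weight. Each step replaces the drawn class by the next heaviest one. Hence $w(U_i)+w(M_{i+1})=\sigma_{m+i}$, where $\sigma_j$ is the sum of the $j$ largest weights.

The sequence $\sigma_j$ is concave, with $\sigma_m=mW$ and $\sigma_{2m}\ge2mQ$. Therefore $\sigma_{m+i}\ge(m-i)W+2iQ$, and

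$$\mathbb E\,w_{u_{i+1}}=\frac{\sigma_{m+i}-\mathbb E\,w(U_i)}m\ge W-\frac{2i}m(W-Q).$$

Since $g(U_K)=w(U_K)/K$, averaging over $i=0,\dots,K-1$ gives

$$\mathbb E\,g(U_K)\ge W-\frac{K-1}m(W-Q)\ge\lambda W+(1-\lambda)Q.$$

Finally, (4) and $\mathbb E\,w(U_K)\le KW$ give $\mathbb E\,\psi(U_K)\ge\mathbb E\,g(U_K)-\lambda W\ge(1-\lambda)Q$. ∎

### A.3. Proof for Theorem 2

**One step.** After $t$ steps, $y-x=(1-t/T)\mathbf 1$ and $\mathbf 0\le x\le y\le\mathbf 1$. Since $G$ is monotone and has non-increasing derivatives,

$$0\le a_u+b_u=\partial_uG(x)-\partial_uG(y)\le\partial_uG(x).$$

For every $u$ we claim that

$$(a_u-l)v_u\ge0,\qquad (a_u-l)(1-v_u)\le\tfrac14(a_u+b_u).$$

For the first inequality, if $a_u<l$ then $a'_u=0<b'_u$, so $v_u=0$. For the second, the left side is positive only if $a'_u,b'_u>0$. It then equals $\frac{a'_ub'_u}{a'_u+b'_u}\le\frac14(a'_u+b'_u)=\frac14(a_u+b_u)$.

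Let $Z$ be any $m$-set. Because $\sum_uv_u=|Z|$,

$$\langle a,v\rangle-\sum_{u\in Z}a_u=\sum_{u\notin Z}(a_u-l)v_u-\sum_{u\in Z}(a_u-l)(1-v_u)\ge-\frac14\sum_{u\in Z}\partial_uG(x).$$

Now $a_u=\partial_uG(x)-\lambda w_u/m$ and $\langle\nabla\Psi(x),v\rangle=\langle a,v\rangle+\lambda W$. We obtain

$$\langle\nabla\Psi(x),v\rangle\ge\frac34\sum_{u\in Z}\partial_uG(x)+\lambda\Big(W-\frac{w(Z)}m\Big),\tag{7}$$

where the last term is non-negative.

**Two choices of $Z$.** Every direction $v$ lies in $[0,1]^B$ and has sum $m$, so $\langle w,v\rangle\le mW$. As $x$ is a non-negative combination of such directions, (4) gives $G(x)\le\Psi(x)+\lambda W$.

Monotonicity and (3), applied to $S_x\subseteq S_x\cup O$, give $\sum_{u\in O}\partial_uG(x)\ge g(O)-G(x)$. Lemma 1(a) gives $\sum_{u\in H}\partial_uG(x)\ge\frac mK(W-G(x))$. Use (7) with $Z=O$, keeping three quarters of its last term, and then with $Z=H$:

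$$
\begin{aligned}
\langle\nabla\Psi(x),v\rangle&\ge\tfrac34\big(h(O)-\Psi(x)\big),\\
\langle\nabla\Psi(x),v\rangle&\ge\tfrac{3m}{4K}\big((1-\lambda)W-\Psi(x)\big).
\end{aligned}\tag{8}
$$

**The gap recurrence.** Let $p_t$ be the value of $\Psi(x)$ after $t$ steps, so $p_0=-\lambda W$. Since $0\le g(u|S)\le w_u/K$, we have $\partial_u\partial_{u'}\Psi\ge-w_u/K$ on $[0,1]^B$. Hence $v^{\top}\nabla^2\Psi\,v\ge-m^2W/K$. By Taylor's formula, a step gains at least $\frac1T\langle\nabla\Psi(x),v\rangle-\eta$, where $\eta=m^2W/(2KT^2)$.

Apply the second line of (8) for the first $s=\lceil T/15\rceil$ steps. Each multiplies the gap to $(1-\lambda)W$ by at most $1-\frac{3m}{4KT}\in(0,1)$ and adds at most $\eta$. The initial gap is $W$, so

$$(1-\lambda)W-p_s\le e^{-m/(20K)}W+s\eta.$$

Apply the first line of (8) for the remaining steps. Their total factor is $(1-\frac3{4T})^{T-s}\le e^{-0.7+0.75/T}\le\frac12$, because $T\ge110$. Using $h(O)\ge(1-\lambda)W$, we get

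$$h(O)-p_T\le\tfrac12\big(h(O)-(1-\lambda)W\big)+\tfrac12e^{-m/(20K)}W+T\eta.$$

The last two terms sum to $\epsilon W$. The factor $\frac12$ in the first term may be raised to $1-c$, since the bracket is non-negative. The final $x$ has sum $m$, so $p_T=F(x)$, and pipage rounding yields

$$h(U)\ge p_T\ge c\,h(O)+\big((1-c)(1-\lambda)-\epsilon\big)W.$$

The coefficient of $W$ is non-negative by hypothesis, and $W\ge Q$. ∎

### A.4. Proof for Corollary 1

We have $C_1=\frac{1-(e-1)\lambda}e+(1-\frac1e)\alpha>0$. Also $C_2+\epsilon\ge\frac12(1-\lambda)$, because $\beta\le\frac12$.

For (i), $K\le0.4m$ gives $K-1\le(1-\lambda)m$ and $\frac{m-K}{2m-K}\ge\frac38>\rho$. Apply Theorem 1, Lemma 1(b) and (2).

Part (ii) is Theorem 2 with $c=\beta$.

Part (iii) is Theorem 2 with $c=\rho$, together with (2). The theorem applies because $\epsilon\le\Delta<(1-\rho)(1-\lambda)$. ∎
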